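# TIGHT REGRET BOUNDS FOR REINFORCEMENT LEARNING WITH ABSTENTION, WITH AND WITHOUT GAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider episodic reinforcement learning in which the agent can quit an episode and collect a fallback reward. For $S$ states, $A$ actions, horizon $H$ and $K$ episodes, the best known interaction-dependent regret bound is $\widetilde O(H^{3/2}\sqrt{SAN_{\rm int}}+S^2AH^3)$, where $N_{\rm int}$ counts the steps actually taken. We improve it to $\widetilde O(H\sqrt{SAN_{\rm int}})$, with no additive term. This closes both horizon gaps between the known instance-dependent upper and lower bounds. We then remove the dependence on sub-optimality gaps by charging the planner a price per interaction. If optimal policies take at most $d$ steps on average, where $16\log_2S\le d\le H$, the minimax regret is $\widetilde\Theta(\min\{HK,H\sqrt{SAKd}\})$ for every $K$. Once $Kd$ exceeds $SAH^2$ by a polylogarithmic factor, it is
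$$\Theta\Big(H\sqrt{SAKd\,\log(eH/d)}\Big),$$
up to universal constants. When $d$ is unknown, we determine the best possible trade-off between short and long effective horizons, up to logarithmic factors.

## 1 INTRODUCTION

An agent that can abstain need not finish a task that is going badly. Anonymous (2027) modeled this option in a finite-horizon Markov decision process (MDP) and showed that regret can be bounded by the number of interactions that actually occur. They related this number to the effective horizon length (EHL) $d^\star$ of optimal policies and to the minimum sub-optimality gap (MSG) $\gamma_{\min}$.

Their upper bounds exceed their two lower bounds by factors of $\sqrt H$ and $H$, and they pose closing these gaps as an open problem. The upper bounds also contain a term $S^2AH^3$ that is paid however rarely the agent interacts. Moreover, when $\gamma_{\min}$ is small, they promise no benefit from a short effective horizon. The sharpest worst-case bounds for general MDPs do not help, since they charge for all $H$ stages. We therefore ask:

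*What is the exact cost of learning when good policies stop early?*

We answer with one algorithm, UCBVI-PG, under three parameter settings. Table 1 compares the bounds.

**Table 1:** Regret bounds for time-inhomogeneous tabular MDPs. The symbols $O$ and $\Omega$ hide only universal constants.

| Method | Regret type | Regret bound | Reference |
|---|---|---|---|
| MVP | Worst-case | $\widetilde O(H\sqrt{SAHK})$ | Zhang et al. (2025) |
| MORE-UCBVI | Worst-case, expected | $O(H\sqrt{SAHK})+\widetilde O(S^2AH^3)$ | Zamir et al. (2026) |
| UCBVI-AG | Interaction | $\widetilde O(H^{3/2}\sqrt{SAN_{\rm int}}+S^2AH^3)$ | Anonymous (2027) |
| | EHL and MSG | $\widetilde O(H^{3/2}\sqrt{SAKd^\star}+SAH^4/\gamma_{\min}+S^2AH^3)$ | Anonymous (2027) |
| **UCBVI-PG** | Interaction | $\widetilde O(H\sqrt{SAN_{\rm int}})$ | Theorem 1 |
| | EHL and MSG | $\widetilde O(H\sqrt{SAKd^\star}+SAH^3/\gamma_{\min})$ | Theorem 2 |
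| | Gap-free, price $\lambda$ | $\lambda Kd^\star+\widetilde O(SAH^2/\lambda)$ | Theorem 3 |
| | Gap-free, expected, given $d\ge d^\star$ | $O(H\sqrt{SAKd\log(eH/d)})+\widetilde O(SAH^2)$ | Theorem 4 |
| Lower bounds | EHL; MSG | $\Omega(H\sqrt{SAKd^\star})$; $\Omega(SAH^3/\gamma_{\min})$ | Anonymous (2027) |
| | $d^\star\le d$, given regret $B$ at $d^\star=0$ | $\Omega(\min\{HK,SAH^2Kd/B\})$ | Theorem 5 |
| | $d^\star\le d$ | $\Omega(H\sqrt{SAKd\log(eH/d)})$ | Theorem 6 |

- **Interaction- and Instance-dependent Upper Bounds (Theorems 1 and 2).** With no knowledge of $d^\star$ or $\gamma_{\min}$, we remove both excess horizon factors and the additive term.
- **Gap-free Upper Bounds (Theorems 3 and 4).** Pricing interactions gives a guarantee against every policy in terms of that policy's expected length.
- **Lower Bounds (Theorems 5 and 6).** The trade-off in Theorem 3 is optimal up to logarithms, and the factor $\sqrt{\log(eH/d)}$ in Theorem 4 is necessary.

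## 2 RELATED WORKS

**Abstention and early termination.** The model, the abstention gate and the quantities $N_{\rm int}$, $d^\star$ and $\gamma_{\min}$ are those of Anonymous (2027), the closest earlier work, which also suggests Bernstein bonuses as a next step. Cortes et al. (2018) study one-step abstention. Tennenholtz et al. (2022) and Mandal et al. (2023) study episodes that are ended by the environment.

**Regret analysis for tabular RL.** Our variance telescoping and monotone optimistic update follow Azar et al. (2017) and Zhang et al. (2021). Zhang et al. (2025) remove the burn-in cost using doubling batches and a union bound over "profiles" of sample counts. We use both ideas. Their union bound costs $\widetilde O(SAH^2)$ regret, which is too much when interactions are few, so Lemma 4 introduces a shorter encoding of the late stages. Their variance-dependent bound does not capture early stopping either, since one step can carry variance of order $H^2$.

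Chen et al. (2025) obtain regret $\widetilde O(SAH^3/\Delta_{\min}+SAH^4\max\{S,H\})$. In our setting $\Delta_{\min}$ would include the gaps of the abstention action, so their bound and Theorem 2 are incomparable. Zamir et al. (2026) remove the logarithms from the standard minimax rate by allowing some under-optimism, in the manner of MOSS (Audibert & Bubeck, 2009). Theorem 4 uses the same principle with a different, stage-dependent bonus. Its contribution is the dependence on $d<H$.

**Penalties and regret trade-offs.** Per-step cost perturbations are standard for stochastic shortest paths (Tarbouriech et al., 2021), where stage-weighted variance bounds also appear (Chen et al., 2021). Lattimore (2015) determines the Pareto regret frontier of bandits using shifted indices, and Theorems 3 and 5 adapt that idea. Our lower bounds use the tree construction of Domingues et al. (2021) and Anonymous (2027). Theorem 6 places it at many time scales at once.

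## 3 PRELIMINARIES

**Notations.** Let $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$. The letters $C,c$ denote positive universal constants that may change between lines. For a confidence level $\delta\in(0,1)$, put $L=\log(32SAHK/\delta)$. A tilde hides powers of $L$.

**MDP with Abstention.** Every episode starts at a fixed state $s_1$. In state $s$ at stage $h\in[H]$, the agent has two options.

- It can take one of $A$ base actions $a$, earn $r_h(s,a)\in[0,1]$, and move according to $P_h(\cdot\mid s,a)$. This is an *interaction*.
- It can abstain, which earns $G_h(s)\in[0,H-h+1]$ and ends the episode.

The agent knows $r$, $G$ and $K$, but not $P$. Policies are deterministic and Markov, and $V^\pi_h$ is the value of $\pi$. The optimal values satisfy $V^\star_{H+1}=0$, $Q_h^\star=r_h+P_hV^\star_{h+1}$ and $V_h^\star(s)=\max\{G_h(s),\max_aQ_h^\star(s,a)\}$.

Let $d(\pi)$ be the expected number of interactions of $\pi$ in one episode. The EHL $d^\star$ is the largest $d(\pi)$ among policies that act optimally at every stage and state. We also use
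$$d_\circ=\min\{d(\pi):V_1^\pi(s_1)=V_1^\star(s_1)\}\le d^\star .$$
The MSG $\gamma_{\min}$ is the smallest positive value of $V_h^\star(s)-Q_h^\star(s,a)$ over base actions, or $\infty$ if there is none.

**Regret.** If $\pi^k$ is played in episode $k$, define
$$\mathrm{Reg}_\pi(K)=\sum_{k=1}^K\big(V_1^\pi(s_1)-V_1^{\pi^k}(s_1)\big),\qquad \mathrm{Reg}(K)=\max_\pi\mathrm{Reg}_\pi(K).$$
Let $N_h$ be the number of episodes that interact at stage $h$, with $N_{H+1}=0$. Put $N_{\le\ell}=\sum_{h\le\ell}N_h$ and $N_{\rm int}=N_{\le H}$. Since $N_h$ is nonincreasing,
$$N_{\ell+1}\le N_{\le\ell}/\ell. \tag{1}$$

## 4 ALGORITHM

**Doubling Batches.** Let $\mathcal N=\{1,2,4,\dots\}\cap[K]$. For a triple $x=(h,s,a)$ and $n\in\mathcal N$, *batch $n$* consists of the next states observed on visits $n,\dots,2n-1$ to $x$. Let $\widehat P_{x,n}$ be its empirical distribution, and let $\widehat\sigma_{x,n}(g)$ be the standard deviation of $g$ under $\widehat P_{x,n}$. Let $n_x^k$ be the size of the last batch completed before episode $k$, or $0$ if there is none.

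**Price and Bonus.** The planner subtracts a price $\lambda\in[0,H]$ from every base reward. The price is internal to the algorithm and does not enter the definition of regret. Given caps $c_1,\dots,c_H\in(0,\infty]$, the bonus uses
$$\phi_{h,n}(\sigma)=\min\big\{\sigma\sqrt{2L/n},\ \sqrt{c_h\sigma}\,n^{-3/4}\big\}.$$
The *uncapped* algorithm has $c_h=\infty$, meaning that the second entry is omitted.

**Algorithm 1** UCBVI with a Priced Gate (UCBVI-PG)

For $k=1,\dots,K$:

1. Set $W^k_{H+1}=0$. For $h=H,\dots,1$ and each $x=(h,s,a)$, with $n=n_x^k$, compute
$$Q_h^k(s,a)=\min\Big\{H,\ r_h(s,a)-\lambda+\widehat P_{x,n}W^k_{h+1}+\phi_{h,n}\big(\widehat\sigma_{x,n}(W^k_{h+1})\big)+\frac{5HL}{n}\Big\}.$$
If $n=0$, replace the sum of the last three terms by $H$. Set $W_h^k(s)=\max\{G_h(s),\max_aQ_h^k(s,a)\}$.
2. At each visited pair $(h,s)$, abstain if $W_h^k(s)=G_h(s)$. Otherwise take the first action that maximizes $Q_h^k(s,\cdot)$ and record the transition.

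## 5 REGRET UPPER BOUNDS

**Interaction-dependent Upper Bound.** Our first two results need no tuning.

**Theorem 1 (Interaction-dependent Bound).** *For every $K\ge1$, uncapped UCBVI-PG with $\lambda=0$ satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\le CH\sqrt{SA\,N_{\rm int}\,L^3}.$$

The proof, in Appendix B, cuts every episode at a stage $\ell$. Learning the first $\ell$ stages has an overhead of $\widetilde O(SAH\ell)$. Each episode that goes further costs $\widetilde O(H)$, and by (1) there are at most $N_{\rm int}/\ell$ of them. Balancing these costs leaves no additive term. The difficulty is that the estimates at early stages depend on the data at all later stages. We show that this dependence can be described by one episode index and one state per long episode.

**Instance-dependent Upper Bound.**

**Theorem 2 (Instance-dependent Bound).** *In the setting of Theorem 1, with probability at least $1-\delta$,*
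$$\mathrm{Reg}(K)\le C\min\Big\{H\sqrt{SAKd^\star L^3}+\frac{SAH^3L^3}{\gamma_{\min}},\ H\sqrt{SAHKL^3}\Big\}.$$

Up to logarithms, the two instance-dependent terms equal the lower bounds in Theorems 5 and 4 of Anonymous (2027), respectively.

**Gap-free Upper Bounds.** Without a price, the agent may spend many steps on long, nearly optimal policies. A positive price makes those steps pay for their own estimation error.

**Theorem 3 (Gap-free Bound).** *For every $K\ge1$ and $\lambda\in(0,H]$, uncapped UCBVI-PG satisfies, with probability at least $1-\delta$ and for all policies $\pi$ simultaneously,*
$$\mathrm{Reg}_\pi(K)\le\lambda Kd(\pi)+\frac{CSAH^2L^3}{\lambda}.$$
*In particular, if $d\ge\max\{1,d_\circ\}$ and $\lambda=H\min\{1,\sqrt{SAL^3/(Kd)}\}$, then $\mathrm{Reg}(K)\le CH\sqrt{SAKdL^3}$.*

Theorems 2 and 3 are proved in Appendix C. With finite caps we obtain the exact order of the leading term, as shown in Appendix D.

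**Theorem 4 (Sharp Gap-free Bound).** *There is a universal constant $C_\star\ge1$ with the following property. Given $d\in[1,H]$, put $\Lambda=\log(eH/d)$ and run UCBVI-PG with*
$$\delta=\frac1{2HK},\qquad \lambda=\min\Big\{1,H\sqrt{\frac{SA\Lambda}{Kd}}\Big\},\qquad c_h=\frac{C_\star H^2}{\lambda(d+h)}+24HL^{3/2}.$$
*On every MDP with $d_\circ\le d$,*
$$\mathbb E\,\mathrm{Reg}(K)\le C\Big(H\sqrt{SAKd\log(eH/d)}+SAH^2L^{7/2}\Big).$$

## 6 ILLUSTRATIVE EXAMPLES

**Example 1 (Good-State Survival).** In Example 3 of Anonymous (2027), the optimal policy continues only while it stays in a good state, which it does with probability $\rho<1$ per step. There $d^\star\le1/(1-\rho)$, and $\gamma_{\min}$ is the difference between the per-step fallback and the late-stage reward. Their instance-dependent bound diverges as this difference tends to zero. Theorem 3 with $d=1/(1-\rho)$ gives $\widetilde O(H\sqrt{SAK/(1-\rho)})$ whatever the difference.

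**Example 2 (Tied Abstention).** Let $G_1(s_1)=0$, and let the first transition lead to one of two absorbing states. One has reward $1$ and fallback $H-h+1$, and the other has reward and fallback $0$. Continuing and abstaining tie at both, so $d^\star=H$ while $d_\circ\le1$. The EHL indicates no saving, but Theorem 3 with $d=1$ gives $\widetilde O(H\sqrt{SAK})$.

## 7 REGRET LOWER BOUNDS

Fix $S,A,H,K$. For a possibly randomized algorithm, let $\mathcal R_{\rm Alg}(d)$ be the supremum of $\mathbb E\,\mathrm{Reg}(K)$ over MDPs with $d^\star\le d$. Throughout this section, assume
$$S\ge5,\qquad A\ge2,\qquad 16\log_2S\le d\le H. \tag{2}$$
The next two theorems are proved in Appendices E and F.

**Theorem 5 (Trade-off Lower Bound).** *For every $K\ge1$ and every algorithm, with $B=\mathcal R_{\rm Alg}(0)$ and the convention $1/0=\infty$,*
$$\mathcal R_{\rm Alg}(d)\ge c\min\{HK,\ SAH^2Kd/B\}.$$

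Take $d=H$ and $K$ large. An algorithm with worst-case regret $\widetilde O(H\sqrt{SAHK})$ must then incur $\widetilde\Omega(H\sqrt{SAHK})$ on some MDP where immediate abstention is optimal. So the gap term cannot be deleted from Theorem 2, and no single algorithm attains the tuned rate of Theorem 3 for all $d$.

**Theorem 6 (Multi-scale Lower Bound).** *If $Kd\ge SAH^2\log(eH/d)$, every algorithm satisfies*
$$\mathcal R_{\rm Alg}(d)\ge\frac1{800}H\sqrt{SAKd\log(eH/d)}.$$

The hard instances divide the expected length $d$ evenly among about $\log(eH/d)$ dyadic time scales and hide a separate problem at each scale.

**Corollary 1.**

1. *For every $K$, $\inf_{\rm Alg}\mathcal R_{\rm Alg}(d)=\widetilde\Theta(\min\{HK,H\sqrt{SAKd}\})$.*
2. *If $Kd\ge SAH^2\log^7(2SAHK)$, then $\inf_{\rm Alg}\mathcal R_{\rm Alg}(d)=\Theta(H\sqrt{SAKd\log(eH/d)})$.*
3. *For every algorithm* Alg*, either immediate abstention or uncapped UCBVI-PG with one fixed price has $\mathcal R(d)\le\widetilde O(\mathcal R_{\rm Alg}(d))$, simultaneously for $d=0$ and all $d$ in (2).*

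*Proof.* Take $\delta=1/(2K)$ in Theorem 3, so that its failure event adds at most $H$ to the expected regret. Part 1 follows from Theorems 3 and 5 and from $B\le\mathcal R_{\rm Alg}(d)\le HK$. Part 2 combines Theorems 4 and 6.

For part 3, suppose first that $B\ge SAH$. The price $\lambda=SAH^2/B$ gives $\mathcal R(d)\le\min\{HK,CL^3B+SAH^2Kd/B\}$. Compare this with Theorem 5 and $\mathcal R_{\rm Alg}(d)\ge B$. If $B<SAH$, Theorem 5 gives $\mathcal R_{\rm Alg}(d)\ge cHK$, while immediate abstention has $\mathcal R(0)=0$ and $\mathcal R(d)\le HK$. □

## 8 CONCLUSION

Regret with abstention is at most $\widetilde O(H\sqrt{SAN_{\rm int}})$ at every sample size. Given a bound $d$ on the effective horizon, the large-sample minimax rate is $H\sqrt{SAKd\log(eH/d)}$, with no dependence on gaps. Without such a bound, one price parameter traces the optimal trade-off up to logarithms.

Two cases remain open. Our lower bounds require $d\ge16\log_2S$, and below the sample size in Corollary 1(2) we determine the minimax regret only up to logarithms.

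## A SUMMARY OF NOTATIONS

Throughout Appendices A–D we assume $c_h\ge24HL^{3/2}$, which includes the uncapped case.

**Sample tables.** For each triple $x=(h,s,a)$, draw in advance an independent i.i.d. sequence from $P_x=P_h(\cdot\mid s,a)$. The $i$th visit to $x$ reads the $i$th entry. This gives the interaction its correct law and defines $\widehat P_{x,n}$ even for batches that are never completed. Write $\sigma_x(g)$ for the standard deviation of $g$ under $P_x$.

**Counts.** Let $N(x)$ be the final number of visits to $x$, and let $q_x^\pi$ be the probability that $\pi$ visits $x$. We have $|\mathcal N|\le\min\{K,2L\}$. Visit $i\ge2$ uses the batch $n_i$ with $2n_i\le i<4n_i$. Hence batch $n$ is used on at most $2n$ visits, and
$$\sum_{i=2}^{N}n_i^{-1}\le4L,\qquad\sum_{i=2}^Nn_i^{-1/2}\le4\sqrt N,\qquad\sum_{i=2}^Nn_i^{-3/4}\le12N^{1/4}. \tag{3}$$

**Reference values.** Capped bonuses need not be optimistic, so we compare $W^k$ with a reference function that absorbs their shortfall. Set $\underline W_{H+1}=0$. For $x=(h,s,a)$, define backward in $h$
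$$Z_x=\max_{n\in\mathcal N}\Big[(P_x-\widehat P_{x,n})\underline W_{h+1}-\phi_{h,n}\big(\widehat\sigma_{x,n}(\underline W_{h+1})\big)-\frac{4HL}n\Big]_+,$$
$$\underline W_h(s)=\max\Big\{G_h(s),\ \max_a\big(r_h(s,a)-\lambda-Z_x+P_x\underline W_{h+1}\big)\Big\}. \tag{4}$$
Then $0\le Z_x\le H$ and $G_h\le\underline W_h\le H-h+1$. The function $\underline W_{h+1}$ depends only on the tables at stages after $h$. Put $\nu_x=\sigma_x(\underline W_{h+1})$.

For fixed tables, (4) is the Bellman equation for base rewards $r-\lambda-Z$. Therefore, for every $\pi$,
$$\underline W_1(s_1)\ge V_1^\pi(s_1)-\lambda d(\pi)-\sum_xq_x^\pi Z_x. \tag{5}$$

**Trajectory quantities.** Inside a sum over $(k,h)$, we abbreviate $x=(h,s_h^k,a_h^k)$ and $n=n_x^k$.

| Notation | Definition |
|---|---|
| $\tau_k$, $I_h^k$ | Abstention stage of episode $k$ ($H+1$ if none), and $I_h^k=\mathbf 1\{h<\tau_k\}$ |
| $R^k$ | Realized return including the fallback, in $[0,H]$ |
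| $f_h^k$ | $W_h^k-\underline W_h$ |
| $e_h^k$ | Surplus $W_h^k(s_h^k)-r_h(s_h^k,a_h^k)+\lambda-P_xW_{h+1}^k$ |
| $D_\ell$ | $\sum_{k,h\le\ell}I_h^k[e_h^k]_+$ |
| $F_\ell$ | $\sum_{k,h\le\ell}I_h^k\sigma_x^2(f_{h+1}^k)$ |
| $\mathcal Z_\ell$ | $\sum_{x:h\le\ell}N(x)Z_x$ |
| $\Gamma_\ell$ | $\sum_{k,h\le\ell:\,n\ge1}I_h^k\big([(\widehat P_{x,n}-P_x)\underline W_{h+1}]_++\phi_{h,n}(\nu_x)\big)$ |

## B PROOF OF THEOREM 1

We first derive the theorem from Lemmas 1–7, which are proved in the subsections below. For a fixed $\eta\in(0,1/16]$, let $\mathcal G$ be the intersection of the events in Lemmas 3, 4 and 6. Then $\mathbb P(\mathcal G^c)\le7\delta/16$.

**Proposition 1 (Truncated Regret Bound).** *There is a universal $C_0\ge1$ such that the uncapped algorithm satisfies, with probability at least $1-\delta/2$, for all $\ell\in[H]$ and all $\pi$,*
$$\mathrm{Reg}_\pi(K)\le\lambda Kd(\pi)-\lambda N_{\le\ell}+C_0\Big(L\sqrt{SA(H^2+H\lambda\ell)N_{\le\ell}}+SAH\ell L^2+HLN_{\ell+1}\Big).$$
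*If $\lambda=0$, then also $\mathrm{Reg}(K)\le HN_1$ on this event.*

*Proof.* Take $\eta=1/16$ and work on $\mathcal G$. Lemma 6 gives $Z_x=0$ for all $x$. Let $U=\sum_{x:h\le\ell}\nu_x\sqrt{N(x)}$. By Lemma 6 and (3),
$$\Gamma_\ell\le C\sqrt L\,U+CSAH\ell L^2.$$
Apply Cauchy–Schwarz with weights $h$, and then sum (7) over $t=1,\dots,\ell$:
$$U^2\le SA(1+\log\ell)\sum_{x:h\le\ell}hN(x)\nu_x^2\le CSAL\big((H^2+H\lambda\ell)N_{\le\ell}+SH^2\ell^2L\big).$$
Let $T$ be the expression multiplying $C_0$ in the statement. We have shown that $\sqrt L\,U$ and $\Gamma_\ell$ are at most $CT$. Lemma 2 gives $D_\ell\le CT$, and (8) then gives $F_\ell/H\le CT$.

The martingales $M_\ell$ and $M'$ of Lemma 1 have increments bounded by $H$. The predictable variance of $M_\ell$ is at most $2U^2+2F_\ell$. That of $M'$ is at most $H^2N_1$, because an episode that abstains immediately has a deterministic return. Apply Lemma 7 with $y=2L$ to $M'$ and to each $M_\ell$. Except with probability $2H^2Ke^{-2L}\le\delta/16$,
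$$M_\ell+M'\le C\big(\sqrt L\,U+F_\ell/H+H\sqrt{N_1L}+HL\big)\le CT\quad\text{for all }\ell.$$
Lemma 1 and (5) now give the first claim.

If $\lambda=0$, then $\underline W=V^\star$ on $\mathcal G$. By Lemma 5, an episode that abstains immediately has value $W_1^k(s_1)\ge V_1^\star(s_1)$, so it has no regret. This gives the second claim. □

*Proof of Theorem 1.* If $N_{\rm int}<SAL$, then $\mathrm{Reg}(K)\le HN_{\rm int}\le H\sqrt{SALN_{\rm int}}$. Otherwise choose
$$\ell=\min\big\{H,\big\lceil\sqrt{N_{\rm int}/(SAL)}\,\big\rceil\big\}.$$
This random choice is allowed because Proposition 1 holds for all $\ell$ at once. We have $\ell\le2\sqrt{N_{\rm int}/(SAL)}$. Also $N_{\ell+1}\le\sqrt{SALN_{\rm int}}$, by (1) if $\ell<H$ and trivially if $\ell=H$. Each term in Proposition 1 is thus at most $CH\sqrt{SAN_{\rm int}L^3}$. □

### B.1 Decomposition of Regret

**Lemma 1 (Truncated Decomposition).** *Define the martingale sums*
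$$M_\ell=\sum_{k,h\le\ell}I_h^k\big(P_xW_{h+1}^k-W_{h+1}^k(s_{h+1}^k)\big),\qquad M'=\sum_k\big(R^k-V_1^{\pi^k}(s_1)\big).$$
*For every realization and every $\ell\in[H]$,*
$$K\underline W_1(s_1)-\sum_kV_1^{\pi^k}(s_1)\le-\lambda N_{\le\ell}+D_\ell+HN_{\ell+1}+M_\ell+M'.$$

*Proof.* Put $\rho_k=\min\{\tau_k,\ell+1\}$. The definition of the surplus telescopes to
$$W_1^k(s_1)=\sum_{h<\rho_k}\big(r_h(s_h^k,a_h^k)-\lambda+e_h^k+P_xW_{h+1}^k-W_{h+1}^k(s_{h+1}^k)\big)+W^k_{\rho_k}(s^k_{\rho_k}).$$
If $\tau_k\le\ell+1$, the last term is the fallback received, or zero when $\tau_k=H+1$. Otherwise it is at most $H$. So the rewards and the last term total at most $R^k+HI_{\ell+1}^k$. Sum over $k$ and use $\underline W_1\le W_1^k$ from Lemma 5. □

### B.2 Bounding the Decomposition Terms

For $f:\mathcal S\to[0,H]$, define
$$\Psi_{x,n}(f)=(\widehat P_{x,n}-P_x)f+\frac\eta H\widehat\sigma_{x,n}^2(f)-\frac{2\eta}H\sigma_x^2(f).$$

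**Lemma 2 (Bound on Surplus Accumulation).** *On $\mathcal G$, for every $\ell\in[H]$,*
$$D_\ell\le2\Gamma_\ell+16\eta\mathcal Z_\ell+C\eta^{-1}HL(SA\ell L+N_{\ell+1}). \tag{6}$$

*Proof.* At most $SA\ell$ visits at stages $h\le\ell$ have $n=0$, and each has $e_h^k\le H$. For any other visit, write $f=f_{h+1}^k$. By (10) and Lemma 6,
$$\phi_{h,n}\big(\widehat\sigma_{x,n}(W_{h+1}^k)\big)\le\phi_{h,n}(\nu_x)+\frac{3HL}n+\widehat\sigma_{x,n}(f)\sqrt{\frac{2L}n}.$$
The last term is at most $\eta\widehat\sigma_{x,n}^2(f)/H+HL/(2\eta n)$. Since $8\le1/(2\eta)$, the update rule gives
$$[e_h^k]_+\le[(\widehat P_{x,n}-P_x)\underline W_{h+1}]_++\phi_{h,n}(\nu_x)+[\Psi_{x,n}(f)]_++\frac{2\eta}H\sigma_x^2(f)+\frac{HL}{\eta n}.$$
Batch $n$ is used at most $2n$ times, so Lemma 4 and (3) yield
$$D_\ell\le\Gamma_\ell+\frac{2\eta}HF_\ell+C\eta^{-1}HL(SA\ell L+N_{\ell+1}).$$
Substitute (8) and move $8\eta D_\ell\le D_\ell/2$ to the left. □

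**Lemma 3 (Bound on Variance Accumulation).** *There is an event of probability at least $1-\delta/4$ such that, on its intersection with the event of Lemma 6, for all $1\le t\le\ell\le H$,*
$$\sum_{x:t\le h\le\ell}N(x)\nu_x^2\le C(H^2+H\lambda\ell)N_t+CSH^2\ell L, \tag{7}$$
$$F_\ell\le2H^2N_{\ell+1}+4H(D_\ell+\mathcal Z_\ell)+CSH^2\ell L. \tag{8}$$

*Proof.* First let $g_h^k:\mathcal S\to[0,H]$ be determined by the observations before episode $k$. At an interaction, dropping the index $k$,
$$\sigma_x^2(g_{h+1})=\big[P_xg_{h+1}^2-g_{h+1}^2(s_{h+1})\big]+\big[g_{h+1}^2(s_{h+1})-g_h^2(s_h)\big]+\big[g_h^2(s_h)-(P_xg_{h+1})^2\big].$$
The first bracket is a martingale difference bounded by $H^2$, with conditional variance at most $4H^2\sigma_x^2(g_{h+1})$. The second telescopes. The third is at most $2H[g_h(s_h)-P_xg_{h+1}]_+$. Lemma 7 with $\theta=1/(8H^2)$ shows that, with probability at least $1-e^{-y}$,
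$$\sum_k\sum_{h=t}^\ell I_h^k\sigma_x^2(g^k_{h+1})\le2\sum_kI_t^kg^k_{\rho_k}(s^k_{\rho_k})^2+4H\sum_k\sum_{h=t}^\ell I_h^k\big[g_h^k(s_h^k)-P_xg_{h+1}^k\big]_++16H^2y, \tag{9}$$
where $\rho_k=\min\{\tau_k,\ell+1\}$.

The reference $\underline W$ depends on unread samples, so we use a net. Let $w=(w_h)_{h\le\ell+1}$ range over arrays whose entries are multiples of $1/(HK)$ in $[0,H]$. There are at most $e^{4S\ell L}$ of them. Apply (9) with $y=6S\ell L$ to $g^k=H-w$ and to $g^k=[W^k-w]_+$, for all $w$, $t$ and $\ell$. The total failure probability is at most $2H^2e^{-2L}\le\delta/4$.

Rounding $\underline W$ to the net changes each of the at most $3HK$ summands in (9) by at most $C/K$. So (9) holds for $g^k=H-\underline W$ and for $g^k=f^k$, which is nonnegative by Lemma 5, with last term $CSH^2\ell L$.

For $g=H-\underline W$, equation (4) and Lemma 6 give $g_h(s)-P_xg_{h+1}\le\lambda+Z_x\le\lambda+\nu_x^2/(8H)$. Substituting and rearranging proves (7).

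For $g=f^k$, take $t=1$. Equation (4) gives $f_h^k(s_h^k)-P_xf_{h+1}^k\le e_h^k+Z_x$. At an abstention, $W_h^k(s)=G_h(s)\le\underline W_h(s)$, so $f_h^k(s)=0$. The terminal term therefore vanishes unless $I_{\ell+1}^k=1$. This proves (8). □

The next lemma controls the dependence between a batch and the value estimates to which it is applied.

**Lemma 4 (Truncated Decoupling).** *With probability at least $1-\delta/16$, for all $\ell\in[H]$,*
$$\sum_{x:h\le\ell}\ \sum_{n\in\mathcal N}n\max_{k\in[K]}\big[\Psi_{x,n}(f_{h+1}^k)\big]_+\le C\eta^{-1}HL(SA\ell L+N_{\ell+1}).$$

*Proof.* **Step 1: One batch.** Fix $f:\mathcal S\to[0,H]$. Let $X\sim P_x$, $Y=(f(X)-P_xf)/H$, $v=\mathbb EY^2$ and $\theta=\eta/4$. Since $|Y|\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb Ee^{\theta(Y+\eta Y^2)}\le1+\theta\eta v+4\theta^2v\le e^{2\theta\eta v}.$$
Also $\widehat\sigma_{x,n}^2(f)\le\widehat P_{x,n}(f-P_xf)^2$. Multiplying over the samples of the batch gives $\mathbb E\exp(\theta n\Psi_{x,n}(f)/H)\le1$.

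**Step 2: Codes.** A *code of type $(\ell,m)$* consists of:

- for each $x$ with $h\le\ell$ and each $n\in\mathcal N$, a completion episode $u_{x,n}$ and a query episode $k_{x,n}$, both in $[K]\cup\{\infty\}$;
- a set of $m$ pairs $(k,s)\in[K]\times\mathcal S$ with distinct episodes $k$.

There are at most $\exp\big((2SA\ell|\mathcal N|+m)L\big)$ codes of this type.

Given a code $\omega$ and the tables, define functions $W_h^{k,\omega}$ as follows. First replay the algorithm on stages $\ell+1,\dots,H$ alone. In each episode $k$, plan on those stages using the samples read so far. If a pair $(k,s)$ is listed, execute the resulting policy from state $s$ at stage $\ell+1$, reading the tables. Otherwise read nothing. This defines $W_h^{k,\omega}$ for $h>\ell$. For $h\le\ell$, continue the backward recursion, using at $x$ the largest batch $n$ with $u_{x,n}<k$, or $n=0$ if there is none.

Put $f_h^{k,\omega}=W_h^{k,\omega}-\underline W_h$, which lies in $[0,H]$ by Lemma 5. For fixed $\omega$ and $h\le\ell$, the function $f_{h+1}^{k,\omega}$ depends only on the tables at stages after $h$.

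**Step 3: A fixed code.** Let
$$\Xi_\omega=\sum_{(x,n):\,k_{x,n}<\infty}n\,\Psi_{x,n}\big(f_{h+1}^{k_{x,n},\omega}\big).$$
In $\mathbb Ee^{\theta\Xi_\omega/H}$, integrate out the tables at stage $1$, then those at stage $2$, and so on. When stage $h$ is integrated, its test functions and all later factors are fixed, and its batches are independent. Step 1 therefore gives $\mathbb Ee^{\theta\Xi_\omega/H}\le1$.

By Markov's inequality and a union bound, except with probability $H(K+1)e^{-L}\le\delta/16$, every code of every type satisfies
$$\Xi_\omega\le(H/\theta)\,(2SA\ell|\mathcal N|+m+1)L.$$

**Step 4: The realized code.** Fix $\ell$ and take the true completion episodes. List the $N_{\ell+1}$ episodes that interact at stage $\ell+1$, each with its state at that stage. Planning after stage $\ell$ uses only data from after stage $\ell$, and unlisted episodes add no such data. By induction on $k$, the replay agrees with the true run, so $f^{k,\omega}=f^k$.

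Choose $k_{x,n}$ to maximize $\Psi_{x,n}(f_{h+1}^k)$ if the maximum is positive, and set $k_{x,n}=\infty$ otherwise. Then $\Xi_\omega$ is the sum in the statement. □

### B.3 Auxiliary Lemmas

The function $\phi_{h,n}$ is concave and nondecreasing, with slope $\sqrt{2L/n}$ at zero. Hence
$$|\phi_{h,n}(\sigma)-\phi_{h,n}(\sigma')|\le|\sigma-\sigma'|\sqrt{2L/n}. \tag{10}$$

**Lemma 5 (Domination).** *For any choice of a batch size in $\mathcal N\cup\{0\}$ at each triple, the recursion of Algorithm 1 produces values with $\underline W_h\le W_h\le H$.*

*Proof.* The upper bound follows from clipping. For the lower bound, use backward induction. Write $w=\underline W_{h+1}$ and $f=W_{h+1}-w\in[0,H]$, and drop the subscripts of $\widehat P$, $\widehat\sigma$ and $\phi$. For $n\ge1$, inequality (10) and $\widehat\sigma^2(f)\le H\widehat Pf$ give
$$\phi(\widehat\sigma(w))-\phi(\widehat\sigma(W_{h+1}))\le\sqrt{2HL\,\widehat Pf/n}\le\widehat Pf+HL/(2n).$$
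By the definition of $Z_x$,
$$P_xw-Z_x\le\widehat Pw+\phi(\widehat\sigma(w))+\frac{4HL}n\le\widehat PW_{h+1}+\phi(\widehat\sigma(W_{h+1}))+\frac{5HL}n.$$
For $n=0$, use $P_xw-Z_x\le H$. Clipping preserves the comparison because $\underline W_h\le H$. □

**Lemma 6 (Confidence Bounds).** *Let $\mathcal E_x$ be the event that, for all $n\in\mathcal N$,*
$$|(\widehat P_{x,n}-P_x)\underline W_{h+1}|\le\nu_x\sqrt{2L/n}+HL/n,\qquad|\widehat\sigma_{x,n}(\underline W_{h+1})-\nu_x|\le2H\sqrt{L/n}.$$
*Then $\mathbb P(\bigcap_x\mathcal E_x)\ge1-\delta/8$. On $\mathcal E_x$,*
$$Z_x\le\max_n\Big[(P_x-\widehat P_{x,n})\underline W_{h+1}-\frac{HL}n-\phi_{h,n}(\nu_x)\Big]_+\le\frac{(2L)^{3/2}\nu_x^2}{c_h}\le\frac{\nu_x^2}{8H}. \tag{11}$$

*Proof.* We use two bounds from Maurer & Pontil (2009, Theorems 3 and 10). Consider $n$ i.i.d. variables in $[0,H]$ with standard deviation $\nu$, and let $y>0$. Each of the following has probability at most $e^{-y}$ in each direction:

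- the sample mean deviates from the mean by more than $\nu\sqrt{2y/n}+Hy/(3n)$ (Bernstein's inequality);
- for $n\ge2$, the square root of the unbiased sample variance deviates from $\nu$ by more than $H\sqrt{2y/(n-1)}$.

Condition on the tables after stage $h$, which fixes $\underline W_{h+1}$, and take $y=L$. The second bound gives $|\widehat\sigma-\sqrt{1-1/n}\,\nu_x|\le H\sqrt{2L/n}$. Since $(1-\sqrt{1-1/n})\nu_x\le H/(2n)$, the stated variance bound follows. It is trivial for $n=1$. The total failure probability is at most $4SAHKe^{-L}=\delta/8$.

On $\mathcal E_x$, inequality (10) gives $|\phi_{h,n}(\widehat\sigma_{x,n}(\underline W_{h+1}))-\phi_{h,n}(\nu_x)|\le3HL/n$. This proves the first inequality in (11). Each term of the maximum is at most $\nu_x\sqrt{2L/n}$. It can be positive only if the cap is strictly active, that is, only if $n^{-1/2}<2L\nu_x/c_h$. This proves the second inequality. The third follows from $c_h\ge24HL^{3/2}$. □

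**Lemma 7 (Freedman-type Inequality).** *Let $M$ be a sum of $T$ martingale differences bounded by $b$ in absolute value, with predictable variance $V$. For $0<\theta\le1/b$ and $y\ge1$,*
$$\mathbb P(M>\theta V+y/\theta)\le e^{-y},\qquad\mathbb P\big(M>2\sqrt{Vy}+by\big)\le Te^{-y}.$$

*Proof.* The bound $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{\theta M-\theta^2V}\le1$, which proves the first claim. For the second, take a union bound over $\theta=1/(jb)$ with $j\in[T]$, and use $j=\max\{1,\lceil\sqrt{V/(b^2y)}\,\rceil\}$. □

## C PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2.* The second entry of the minimum follows from Theorem 1 and $N_{\rm int}\le HK$. If $\gamma_{\min}=\infty$, then $d^\star=H$ and we are done. Otherwise $\gamma_{\min}\le H$, and we use the coupling of Anonymous (2027, Lemma 9).

Given $\pi$, replace each of its suboptimal decisions by an optimal one to obtain $\pi^\sharp$, so that $d(\pi^\sharp)\le d^\star$. Run both policies on the same transitions while they agree. Unless $\pi$ takes a suboptimal base action, it stops no later than $\pi^\sharp$. The value loss of $\pi$ is the expected sum of its gaps, so it takes such an action with probability at most $(V_1^\star(s_1)-V_1^\pi(s_1))/\gamma_{\min}$. Hence
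$$\sum_kd(\pi^k)\le Kd^\star+H\,\mathrm{Reg}(K)/\gamma_{\min}.$$
The length of episode $k$ has conditional mean $d(\pi^k)$ and conditional variance at most $Hd(\pi^k)$. By Lemma 7 with $\theta=1/H$, we have $N_{\rm int}\le2\sum_kd(\pi^k)+HL$ with probability at least $1-\delta/2$. Intersect this event with that of Proposition 1, on which Theorem 1 was proved. Then
$$\mathrm{Reg}(K)\le CH\sqrt{SAL^3}\Big(\sqrt{Kd^\star}+\sqrt{H\,\mathrm{Reg}(K)/\gamma_{\min}}+\sqrt{HL}\Big).$$
The middle term is at most $\mathrm{Reg}(K)/2+CSAH^3L^3/\gamma_{\min}$. The last is at most $CSAH^2L^3\le CSAH^3L^3/\gamma_{\min}$. Rearranging completes the proof. □

*Proof of Theorem 3.* In Proposition 1 take $\ell=\min\{H,\lceil2C_0HL/\lambda\rceil\}$, so that $\lambda\ell\le3C_0HL$. We have $C_0HLN_{\ell+1}\le\lambda N_{\le\ell}/2$, by (1) if $\ell<H$ and trivially otherwise. Thus
$$\mathrm{Reg}_\pi(K)-\lambda Kd(\pi)\le CH\sqrt{SAL^3N_{\le\ell}}-\frac\lambda2N_{\le\ell}+\frac{CSAH^2L^3}\lambda\le\frac{CSAH^2L^3}\lambda,$$
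where the last step maximizes over $N_{\le\ell}\ge0$.

For the tuned bound, take an optimal $\pi$ with $d(\pi)=d_\circ$. If $Kd\ge SAL^3$, substitute the stated price. Otherwise $\mathrm{Reg}(K)\le HKd\le H\sqrt{SAKdL^3}$. □

## D PROOF OF THEOREM 4

Take $\eta=1/(16L^{3/2})$ and an optimal policy $\pi$ with $d(\pi)\le d$. Until $C_\star$ is fixed in Step 3, the constants $C$ do not depend on it. Taking expectations in Lemma 1 with $\ell=H$, and using (5), gives
$$\mathbb E\,\mathrm{Reg}(K)\le\lambda Kd+K\,\mathbb E\sum_xq_x^\pi Z_x+\mathbb E[D_H-\lambda N_{\rm int}]. \tag{12}$$
The variables $D_H$, $K\sum_xq_x^\pi Z_x$ and $K\sum_xq_x^\pi\nu_x^2/c_h$ never exceed $2H^2K$. Since $\delta=1/(2HK)$, the event $\mathcal G^c$ contributes at most $H$ to each of their expectations.

**Step 1: Deviations at one triple.** Condition on the tables after stage $h$, and define
$$Y_{x,n}^\pm=\mathbf 1_{\mathcal E_x}\big[\pm(\widehat P_{x,n}-P_x)\underline W_{h+1}-HL/n\big]_+.$$
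If $\nu_x=0$ these variables vanish, so assume $\nu_x>0$. For every $y>0$,
$$\mathbb P\big(Y^\pm_{x,n}>\nu_x\sqrt{2y/n}\big)\le e^{-y}.$$
For $y\le L$ this is Bernstein's inequality, and for $y>L$ the event is empty. Integrating the tail gives, for $b\ge0$,
$$\mathbb E[Y_{x,n}^\pm-b]_+\le2\nu_xn^{-1/2}\exp\big(-nb^2/(2\nu_x^2)\big).$$
Put $z_n=c_h/(\nu_x\sqrt n)$. Then
$$\sum_{n\in\mathcal N}\mathbb E\big[Y_{x,n}^--\sqrt{c_h\nu_x}\,n^{-3/4}\big]_+\le\frac{2\nu_x^2}{c_h}\sum_nz_ne^{-z_n/2}\le\frac{C\nu_x^2}{c_h}, \tag{13}$$
$$\sum_{n\in\mathcal N}n\,\mathbb E\big[Y_{x,n}^+-\nu_x^2/c_h\big]_+\le2c_h\sum_nz_n^{-1}e^{-1/(2z_n^2)}\le Cc_h. \tag{14}$$
Both series are bounded by universal constants, because the $z_n$ form a geometric sequence with ratio $1/\sqrt2$ and each summand is at most $C\min\{z_n,1/z_n\}$.

**Step 2: The shortfall along $\pi$.** A term of the maximum in (11) is positive only when the cap is active. So (13) gives $\mathbb E[Z_x\mathbf 1_{\mathcal G}]\le C\,\mathbb E[\nu_x^2/c_h]$.

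Now fix tables in $\mathcal G$. Put $g=H-\underline W$, and let $\bar q_t$ be the probability that $\pi$ interacts at stage $t$. By (4) and (11),
$$\nu_x^2\le P_xg_{h+1}^2-g_h^2(s)+2H(\lambda+Z_x)\le P_xg_{h+1}^2-g_h^2(s)+2H\lambda+\nu_x^2/4.$$
Multiply by $q_x^\pi$ and sum over $h\ge t$. The squares telescope to at most $H^2\bar q_t$. Since $\lambda\le1$, we obtain $\sum_{x:h\ge t}q_x^\pi\nu_x^2\le4H^2\bar q_t$. Sum this over $t$, and add $d$ times the case $t=1$:
$$\sum_x(d+h)q_x^\pi\nu_x^2\le4H^2(d+d(\pi))\le8H^2d.$$
As $1/c_h\le\lambda(d+h)/(C_\star H^2)$ and $C_\star\ge1$, it follows that
$$K\,\mathbb E\sum_xq_x^\pi Z_x\le C(\lambda Kd+H). \tag{15}$$

**Step 3: The surplus.** Let $\Sigma=\sum_xN(x)\nu_x^2/c_h$. By (3), the terms $\phi_{h,n}(\nu_x)$ summed over the visits to $x$ are at most
$$12\sqrt{c_h\nu_x}\,N(x)^{1/4}=12c_h^{3/4}\big(N(x)\nu_x^2/c_h\big)^{1/4}\le12\big(c_h+N(x)\nu_x^2/c_h\big).$$
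On $\mathcal G$ we also have
$$[(\widehat P_{x,n}-P_x)\underline W_{h+1}]_+\le HL/n+\nu_x^2/c_h+[Y_{x,n}^+-\nu_x^2/c_h]_+.$$
Batch $n$ is used at most $2n$ times, so (3) and (14) give
$$\mathbb E[\Gamma_H\mathbf 1_{\mathcal G}]\le C\,\mathbb E[\Sigma\mathbf 1_{\mathcal G}]+CSA\sum_hc_h+CSAH^2L^2.$$
By (11), $16\eta\mathcal Z_H\le3\Sigma$ on $\mathcal G$. Hence (6) yields
$$\mathbb ED_H\le C\,\mathbb E[\Sigma\mathbf 1_{\mathcal G}]+CSA\sum_hc_h+CSAH^2L^{7/2}.$$
Take $\ell=H$ in (7), sum over $t$, and add $d$ times the case $t=1$. On $\mathcal G$ this gives
$$\Sigma\le\frac{C\lambda}{C_\star}\big(N_{\rm int}+Kd+SH^2L\big).$$
Fix $C_\star$ large enough that the resulting coefficient of $\mathbb EN_{\rm int}$ in the bound on $\mathbb ED_H$ is at most $\lambda$. That term then cancels in (12).

**Step 4: Conclusion.** Since $\sum_{h\le H}(d+h)^{-1}\le\log(1+H/d)\le\Lambda$,
$$\sum_hc_h\le C_\star H^2\Lambda/\lambda+24H^2L^{3/2}.$$
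Combining this with (12) and (15) gives
$$\mathbb E\,\mathrm{Reg}(K)\le C\big(\lambda Kd+SAH^2\Lambda/\lambda+SAH^2L^{7/2}\big).$$
By the choice of $\lambda$, the first two terms total at most $2H\sqrt{SAKd\Lambda}+SAH^2\Lambda$. Finally, $\Lambda\le L$. □

## E PROOF OF THE TRADE-OFF LOWER BOUND

### E.1 Construction of Hard MDP Instances

Put $t=\lfloor d/4\rfloor$. By (2), $t\ge\max\{9,d/5,2\log_2S\}$. Let $m=2^p$ be the largest power of two with $2m+3\le S$, so that $m\ge S/10$.

The states are the initial state $s_1$, a complete binary tree with $m$ leaves, two outcome states $s_g$ and $s_b$, and a sink. Any other states are unreachable. All base rewards are zero. For $h\le H/2+1$, set $G_h(s_g)=H/2$ and $G_h(s_b)=H/4$. Unspecified fallbacks are zero, and unspecified transitions lead to the sink. In particular, abstention is uniquely optimal at an outcome state when $h\le H/2+1$.

For an integer $u\in[t,H/4]$, a *window of scale $u$* occupies stages $u+1,\dots,2u$ and is entered at the root at stage $u+1$. Within it, the transitions are as follows.

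- At an internal node, one action leads to the left child and the others lead to the right child.
- At a leaf, one action waits in place, except that at stage $2u$ it leads to the sink.
- Every other action at a leaf is a *gamble*, which leads to $s_g$ or $s_b$ with probability $1/2$ each.

Let $\mathcal C_u$ be the set of reachable gamble triples. Its size $M_u=m(A-1)(u-p)$ satisfies
$$\max\{4,SAu/40\}\le M_u\le SAu.$$
A gamble has value $3H/8$. *Planting* a bias $\varepsilon\le1/4$ at $x\in\mathcal C_u$ raises its probability of $s_g$ to $1/2+\varepsilon$, and so raises its value by $\varepsilon H/4$.

### E.2 Auxiliary Lemma

For a gamble $x$, let $T_x=\sum_kq_x^{\pi^k}$. An episode contains at most one gamble, so $q_x^\pi$ does not depend on which biases are planted. Thus $T_x$ is the same function of the history, including the chosen policies, in all such instances. Its mean is the expected number of visits to $x$.

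**Lemma 8 (Change of Measure).** *Suppose two instances, with expectations $\mathbb E_0$ and $\mathbb E_x$, differ only in that the second has bias $\varepsilon\le1/4$ planted at $x$. If $0\le T_x\le b$ always, then*
$$\mathbb E_xT_x\le\mathbb E_0T_x+b\sqrt{\tfrac32\varepsilon^2\,\mathbb E_0T_x}.$$

*Proof.* By the chain rule, the relative entropy from the first law of the history to the second is $-\frac12\log(1-4\varepsilon^2)\,\mathbb E_0T_x\le3\varepsilon^2\mathbb E_0T_x$. Apply Pinsker's inequality. □

### E.3 Proof of Theorem 5

Use one window, of scale $t$, and write $M=M_t$. Under every base action, the agent stays at $s_1$ through stage $t$ and then moves to the root. Set
$$\varepsilon=\min\Big\{\frac14,\frac{HM}{192B}\Big\},\qquad G_1(s_1)=\frac{3H}8+\frac{\varepsilon H}8.$$

With nothing planted, immediate abstention is uniquely optimal, so $d^\star=0$. Every policy that gambles loses at least $\varepsilon H/8$. By the definition of $B$, some $x\in\mathcal C_t$ therefore has
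$$\mathbb E_0T_x\le\frac1M\min\Big\{K,\frac{8B}{\varepsilon H}\Big\}.$$

Plant the bias $\varepsilon$ at this $x$. Every optimal policy now plays $x$ and then abstains, so $d^\star\le2t\le d$. Every policy that misses $x$ loses at least $\varepsilon H/8$. Lemma 8 with $b=K$ gives
$$\mathbb E_xT_x\le\frac KM+K\sqrt{\frac{12\varepsilon B}{HM}}\le\frac K2.$$
The expected regret is thus at least $\varepsilon HK/16$. Since $M\ge SAd/200$, the theorem follows. □

## F PROOF OF THE MULTI-SCALE LOWER BOUND

### F.1 Construction of Hard MDP Instances

Use the states and fallbacks of Appendix E.1, with $G_1(s_1)=0$. Put $\Lambda=\log(eH/d)$ and
$$J=\lfloor\log_2(H/(2t))\rfloor,\qquad u_j=2^{j-1}t,\qquad p_j=2^{1-j}/J\qquad(j\in[J]).$$
Then $J\ge1$, $\Lambda/2\le J\le2\Lambda$, $u_J\le H/4$ and $\sum_jp_j\le1$. Install a window at every scale $u_j$. These windows occupy disjoint stages.

The transitions from $s_1$ do not depend on the base action. At stage $1$, the agent moves to $s_b$ with probability $1-\sum_jp_j$. At stage $u_j$, it moves to the root with probability $p_j/\sum_{i\ge j}p_i$. Otherwise it stays at $s_1$. A policy that never abstains at $s_1$ thus enters window $j$ with probability $p_j$.

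In each window $j$, plant at one triple $x_j\in\mathcal C_{u_j}$ the bias
$$\varepsilon_j=\frac15\sqrt{\frac{M_{u_j}}{Kp_j}}.$$
The hypothesis on $K$ gives $Kt\ge SAH^2\Lambda/5\ge SAu_j^2J$. Hence $Kp_j\ge SAu_j\ge M_{u_j}$, and so $\varepsilon_j\le1/5$.

Every optimal policy continues at $s_1$, plays the planted gamble of the window it enters, and abstains at the outcome states. Therefore
$$d^\star\le1+\sum_j2u_jp_j=1+2t\le d.$$

### F.2 Proof of Theorem 6

The value of a policy $\pi$ is at most
$$\Big(1-\sum_jp_j\Big)\frac H4+\sum_j\Big(\frac{3H}8p_j+\frac{\varepsilon_jH}4q_{x_j}^\pi\Big).$$
An optimal policy attains this bound with $q^\pi_{x_j}=p_j$ for all $j$. Hence
$$\mathrm{Reg}(K)\ge\sum_j\frac{\varepsilon_jH}4\,(Kp_j-T_{x_j}).$$

Draw the $x_j$ independently and uniformly. Fix $j$ and condition on the other planted triples. Let $\mathbb E_0$ refer to the instance with nothing planted in window $j$, and write $M=M_{u_j}$. We always have $\sum_{x\in\mathcal C_{u_j}}T_x\le Kp_j$. Lemma 8 with $b=Kp_j$ and Jensen's inequality give
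$$\frac1M\sum_{x\in\mathcal C_{u_j}}\mathbb E_xT_x\le Kp_j\Big(\frac1M+\sqrt{\frac{3\varepsilon_j^2Kp_j}{2M}}\Big)\le Kp_j\Big(\frac14+\sqrt{\frac3{50}}\Big)\le\frac{Kp_j}2.$$
The expected regret, averaged over the planted triples, is therefore at least
$$\sum_j\frac{\varepsilon_jHKp_j}8=\frac H{40}\sum_j\sqrt{M_{u_j}Kp_j}\ge\frac H{40}\sqrt{\frac{SAKtJ}{40}}\ge\frac H{800}\sqrt{SAKd\Lambda},$$
where we used $u_jp_j=t/J$, $t\ge d/5$ and $J\ge\Lambda/2$. Some instance in the family has expected regret at least this average. □
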